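# Tight Lower Bounds for Online Robust Mean Estimation in Spectral Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

In online robust mean estimation, $n$ sensors report over $T$ rounds, an $\epsilon$-fraction of them are malicious, and each part of the mean must be estimated in the round in which it is measured. Kane, Diakonikolas, Xiao and Liu showed that in Euclidean norm this costs at most a factor $\log T$ over offline estimation, and only a constant factor when the rounds are independent and light-tailed. We determine how much of this survives when the readings form a matrix $X$ and error is measured in spectral norm. Assume $\mathrm{Var}(u^\top Xv)\le1$ for all unit vectors $u,v$, so that the offline error is $\Theta(\sqrt\epsilon)$, and let $D$ be the shorter side of $X$.

If the matrix arrives in blocks of rows, the optimal online error is $\Theta(\sqrt\epsilon\,\min\{\log T,\log\log D\})$. For the worst order of arrival, it is $\Theta(\sqrt{\epsilon\min\{T,\log D\}})$. In high dimension the price of being online is therefore polynomial in $T$. It remains polynomial for independent rounds with any fixed number of bounded moments. The lower bounds come from explicit examples and hold against all algorithms, with any number of sensors. We also determine the corresponding rates for every Schatten $p$-norm with $p\ge2$.

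## 1 Introduction

### 1.1 Motivation and Background

Corrupting an $\epsilon$-fraction of a large sample does no more harm in high dimension than in one dimension. Statistically, this principle holds in every norm: if every linear functional of norm one has variance at most one, the mean can be recovered to error $O(\sqrt\epsilon)$ [SCV18, DL21].

Kane, Diakonikolas, Xiao and Liu [KDXL24] asked what happens when the coordinates of the samples arrive over $T$ rounds and the estimate must be committed as they arrive. In Euclidean norm, their online filter loses at most a factor $\log T$. For independent, light-tailed rounds, they removed that factor. These results suggest that online estimation may be essentially free, and their paper contains no lower bound against general algorithms that would rule this out.

We show that it is not free in the spectral norm. This norm arises directly in their model. If each sensor reports a vector in $\mathbb R^d$ per round, its readings form a $T\times d$ matrix, and the squared spectral error is
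$$\max_{|v|=1}\ \sum_{t=1}^T\langle v,\mu_t-\mu_t^*\rangle^2 .$$
This is the cumulative error of the worst fixed linear feature.

**Problem Setup.** We use the model of [KDXL24] and change only the norm. Samples are real $a\times b$ matrices, with $M=ab$ and $D=\min\{a,b\}$. Fix $p\in[2,\infty]$, and let $\|A\|_p$ be the $\ell_p$ norm of the singular values of $A$. Thus $p=2$ gives the Euclidean norm and $p=\infty$ the spectral norm.

**Definition 1 (Online Matrix Mean Estimation).** A *schedule* is a known partition of the entries into sets $\Omega_1,\dots,\Omega_T$ of equal size. In the *row schedule*, these are consecutive blocks of $a/T$ rows.

An adversary inspects $n$ i.i.d. samples of a random matrix $X$ with mean $\mu^*$ and replaces at most $\epsilon n$ of them. In round $t$, the algorithm sees the entries $\Omega_t$ of all $n$ samples and outputs the entries $\Omega_t$ of its estimate $\mu$. It has *error $R$* on a class of distributions if $\|\mu-\mu^*\|_p\le R$ with probability at least $9/10$, for every $X$ in the class and every adversary.

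A *test* is a matrix $V$ with $\langle V,A\rangle\le\|A\|_p$ for all $A$. We consider the following standard classes.

- $\mathcal D_k$, for a constant $k\ge2$: every test satisfies $\mathbf E|\langle V,X-\mu^*\rangle|^k\le1$. Here we put $\delta(\epsilon)=\epsilon^{1-1/k}$.
- $\mathcal D_{\rm sg}$: every test satisfies $\Pr[|\langle V,X-\mu^*\rangle|>q]\le2e^{-q^2/2}$ for all $q\ge 0$. Here we put $\delta(\epsilon)=\epsilon\sqrt{\log(1/\epsilon)}$.

In each case the offline error, given enough samples, is $\Theta(\delta(\epsilon))$. For $p=2$, the class $\mathcal D_2$ is the bounded-covariance class of [KDXL24]. For $p=\infty$, it consists of the distributions with $\mathrm{Var}(u^\top Xv)\le1$ for all unit $u,v$.

### 1.2 Our Results

Throughout, $\epsilon>0$ is below a small universal constant, and logarithms are in base $2$. Our bounds are governed by the parameter
$$\kappa=\min\{T,\ p,\ \log 2D\}.$$
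All lower bounds hold for every $n$ and for randomized algorithms with unlimited computation. The upper bounds in Theorems 1 and 2 hold once $n\ge C_0M\log(2M)/\epsilon$, for a universal constant $C_0$.

**Theorem 1 (Row Schedule).** *For the row schedule, the optimal error on $\mathcal D_2$ is $\Theta(\sqrt\epsilon\,\log 2\kappa)$.*

In spectral norm, $\sqrt\epsilon\log T$ is thus exactly the best dimension-free guarantee, and the full factor $\log T$ is needed only in dimension $2^{T^{\Omega(1)}}$. For $T\times d$ matrices with one row per round, the rate is $\sqrt\epsilon\,\log\log\min\{T,d\}$.

Other orders of arrival can raise the price exponentially. Call $X$ *round-wise independent* if its restrictions to $\Omega_1,\dots,\Omega_T$ are independent.

**Theorem 2 (General Schedules).** *Let $T$ divide $M$. Every schedule admits error $O(\sqrt{\epsilon\kappa})$ on $\mathcal D_2$, and some schedule forces error $\Omega(\sqrt{\epsilon\kappa})$. If $T\le D$, the lower bound holds even for round-wise independent distributions.*

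For $p=2$ we have $\kappa\le2$, so the Euclidean error under bounded covariance is $O(\sqrt\epsilon)$. A lower bound for $\mathcal D_2$ that grows with $T$ must therefore leave the Euclidean setting. Theorems 1 and 2 say exactly how large $p$ and $D$ must be.

Theorem 3 of [KDXL24] gives error independent of $T$ for round-wise independent distributions with light tails. Its spectral analogue is false, and we determine what replaces it.

**Theorem 3 (Light Tails).** *Let the class be $\mathcal D_k$ or $\mathcal D_{\rm sg}$, and let $T\le D$ divide $M$. Some schedule forces error $\Omega(\kappa\,\delta(\epsilon/\kappa))$, even for round-wise independent distributions. For sufficiently large $n$, every schedule admits error $O(T\delta(\epsilon/T))$. In particular, in spectral norm with $D\ge2^T$, the optimal error under the worst schedule is*

- *$\Theta(\epsilon^{1-1/k}\,T^{1/k})$ on $\mathcal D_k$;*
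- *$\Theta(\epsilon\sqrt{\log(T/\epsilon)})$ on $\mathcal D_{\rm sg}$.*

The upper bounds serve to show that the lower bounds are tight. They are information-theoretic, and we make no claim about running time.

### 1.3 Overview of Techniques

In our examples, each sensor is subject to many rare, independent faults, one for each node of a tree. Each fault shifts the report by a matrix. A hidden root-to-leaf path specifies which faults are the adversary's, and all other faults belong to the clean distribution. The data in the first $t$ rounds depend only on the first $t-1$ steps of the path.

The matrices must add up coherently along the path, so that the mean moves far. Off the path they must behave like orthogonal vectors, so that the clean variance stays bounded. We must also prevent the algorithm from hedging between the possible continuations of the path. We do this with a dual witness that detects the true mean but is uncorrelated with every online estimate.

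For the row schedule, the matrices are tensor products of rank-one projections from two conjugate bases. The basis chosen at step $t$ determines the sign of the $t$-th block of the mean. Both bases average to the same matrix, which hides this sign. A fault at depth $s$ affects round $t$ with weight $1/(s-t+1)$. The mean then sees a harmonic sum, while the variance sees only the norm of the Hilbert matrix. For general schedules we use anticommuting matrices on nested subspaces, and the errors of different rounds add linearly.

For the upper bounds, the minimax theorem lets us fix a prior on the input. An entropy potential bounds the total squared movement of the posterior mean on the revealed entries by $O(\epsilon)$. Smoothness of the Schatten norm then gives Theorem 2. For the row schedule, a dyadic decomposition of time would give $\log T$. We improve this by cutting time adaptively into $O(p^3)$ epochs in expectation. The errors made within epochs total only $O(\sqrt\epsilon)$, because the sum of their Gram matrices concentrates. The dyadic decomposition is then needed only across epochs, where it costs $\log p$.

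### 1.4 Prior and Related Work

**Online Robust Estimation.** The closest work is [KDXL24]. Its Appendix B uses harmonic weights and the Hilbert matrix to show that the two filter invariants used in its analysis are consistent with error $\Omega(\epsilon\log T)$. That example limits an analysis rather than all algorithms. We borrow its weights in Section 3.2, and the dyadic argument of its Lemma 4 in Section 4.3. Both belong to the circle of ideas around the Rademacher–Menshov theorem and triangular truncation [KP70]. Other sequential models of corruption, with different objectives, appear in [KHJ21, YS22].

**Offline Estimation in General Norms.** See [DK23] for robust statistics and the filtering method. The variance condition defining $\mathcal D_2$ is the usual one for general norms [LM19, DL21]. The offline rates follow from resilience [SCV18], and are also the case $T=1$ of our theorems.

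**Sources of the Tools.** Hiding a bit in the choice between conjugate bases comes from quantum cryptography [Wie83, DHL+04]. The contrast between branches and antichains is familiar from the James tree space [Jam74]. Combining minimax duality with a posterior entropy potential is a known method in bandit theory [RV16, BDKP15]. Splitting a sum of Gram matrices into predictable and martingale parts follows the pattern of the noncommutative Burkholder inequalities [JX03].

### 1.5 Discussion and Open Problems

Offline, the norm does not affect the error rate. Online, both the norm and the order of arrival do. Our hard distributions are discrete, which suggests the first question below.

**Question 1.** Is there an unbounded gap between the online and offline spectral error for Gaussian matrices with unknown covariance?

**Question 2.** What is the optimal error for $1\le p<2$? For $p\ge2$, is the lower bound of Theorem 3 tight when $\kappa\ll T$?

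## 2 Preliminaries

**Basic Notation.** We write $\|A\|=\|A\|_\infty$ and $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, and $|\xi|$ for the Euclidean norm of a vector. The map $P_t$ keeps the entries in $\Omega_t$ and zeroes the rest. Put $P_{[s,t)}=\sum_{s\le r<t}P_r$ and $P_{\le t}=P_{[1,t+1)}$. A *$t$-test* is a test with $V=P_{\le t}V$. By duality,
$$\|A\|_{(t)}:=\min\{\|A'\|_p:P_{\le t}A'=P_{\le t}A\}=\max\{\langle V,A\rangle:V\text{ is a $t$-test}\}.$$
For the row schedule, $\|A\|_{(t)}=\|P_{\le t}A\|_p$.

**Two Matrix Inequalities.** If matrices $A_j$ are supported on disjoint sets of rows, then
$$\Big\|\sum_jA_j\Big\|_p^2=\Big\|\sum_jA_j^\top A_j\Big\|_{p/2}\le\sum_j\|A_j\|_p^2.\tag{1}$$
For $2\le p<\infty$, the inequality of Ball, Carlen and Lieb [BCL94] gives
$$\tfrac12\big(\|A+B\|_p^2+\|A-B\|_p^2\big)\le\|A\|_p^2+(p-1)\|B\|_p^2.$$
Let $Y$ be centered and let $Y'$ be an independent copy. Then
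$$\mathbf E\|A+Y\|_p^2\le\mathbf E\|A+Y-Y'\|_p^2\le\|A\|_p^2+4p\,\mathbf E\|Y\|_p^2.$$
By induction, martingale differences $Y_t$ satisfy
$$\mathbf E\Big\|\sum_tY_t\Big\|_p^2\le4p\sum_t\mathbf E\|Y_t\|_p^2.\tag{2}$$

## 3 Lower Bounds

This section proves the lower bounds in Theorems 1–3. We first isolate what an example must satisfy, and then give two examples.

### 3.1 Hard Families

Partition the entries of an $a_0\times b_0$ matrix into $L$ rounds, possibly of unequal sizes, so that each $P_{\le t}$ is a contraction in spectral norm. Let $J$ be a finite alphabet and let $\theta$ be uniform in $J^L$. The symbol $\nu$ ranges over words of lengths $1,\dots,L$, and $\nu\sqsubseteq\theta$ means that $\nu$ is a prefix of $\theta$.

**Definition 2 (Hard Family).** Matrices $A_\nu^\theta$ and $Z^\theta$ form an *$(L,B)$-hard family* if the following hold for all $\theta$, $\nu$ and $t$.

- **(H1)** $P_tA_\nu^\theta$ depends on $\theta$ only through $\theta_{<t}$.
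- **(H2)** $\big\|\sum_{\nu\not\sqsubseteq\theta}\xi_\nu A_\nu^\theta\big\|\le16|\xi|$ for all real coefficients $\xi$.
- **(H3)** $\|Z^\theta\|_1\le1$ and $\mathbf E[P_tZ^\theta\mid\theta_{<t}]=0$.
- **(H4)** The matrix $A^\theta=\sum_{\nu\sqsubseteq\theta}A_\nu^\theta$ satisfies $\|A^\theta\|\le B$ and $\langle Z^\theta,A^\theta\rangle\ge B/3$.

**Lemma 1.** *Suppose an $(L,B)$-hard family exists and $\min\{a_0,b_0\}\le2^p$. Then on each of our classes, every algorithm for this $L$-round problem has error $\Omega(B\,\delta(\epsilon/L))$.*

*Proof.* Put $\gamma=\epsilon/(100L)$ and $\lambda=c\,\delta(\gamma)/\gamma$, where $c$ is a small constant. Let the $\omega_\nu$ be independent Bernoulli$(\gamma)$ variables, independent of $\theta$. Define
$$Y^\theta=\lambda\sum_\nu(\gamma-\omega_\nu)A_\nu^\theta,\qquad X^\theta=\lambda\gamma A^\theta+\lambda\sum_{\nu\not\sqsubseteq\theta}(\gamma-\omega_\nu)A_\nu^\theta .$$
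For fixed $\theta$, the clean distribution is $X^\theta$, with mean $\mu^\theta=\lambda\gamma A^\theta$.

We first check that $X^\theta$ lies in the class. Since $\|\cdot\|_p\le2\|\cdot\|$ on $a_0\times b_0$ matrices, (H2) gives $\sum_{\nu\not\sqsubseteq\theta}\langle V,A_\nu^\theta\rangle^2\le32^2$ for every test $V$. The variable $\gamma-\omega_\nu$ has $L_k$ norm at most $\gamma^{1/k}$ and subgaussian norm $O(1/\sqrt{\log(1/\gamma)})$. In each case the relevant norm is $O(\gamma/\delta(\gamma))$.

In either norm, a combination of i.i.d. centered variables with coefficient vector $\xi$ has norm $O(|\xi|)$ times that of one variable. This is the Marcinkiewicz–Zygmund inequality for $L_k$, and Hoeffding's inequality for the subgaussian norm [Ver18]. So $X^\theta$ lies in the class if $c$ is small.

Now run an algorithm of error $R$ on $n$ samples of $Y^\theta$. Using the same $\omega$ couples each of them with a sample of $X^\theta$. The two differ only if $\omega_\nu=1$ for one of the $L$ prefixes of $\theta$, which has probability at most $\epsilon/100$. By Markov's inequality, with probability at least $0.99$ they differ for at most $\epsilon n$ sensors. An adversary can make these changes whenever they fit its budget. Hence the output satisfies $\|\mu-\mu^\theta\|\le R$ with probability at least $0.89$.

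Put $\beta=\lambda\gamma B$. Modify the algorithm so that it outputs zeros from the first round $t$ with $\|P_{\le t}\mu\|>R+\beta$ onward, and call the new output $\tilde\mu$. Then $\|\tilde\mu-\mu^\theta\|\le R+2\beta$ always. Since the $P_{\le t}$ are contractions, $\tilde\mu=\mu$ whenever $\|\mu-\mu^\theta\|\le R$. Therefore
$$\mathbf E\|\tilde\mu-\mu^\theta\|\le R+0.22\beta.$$

By (H1), $P_t\tilde\mu$ is a function of $\theta_{<t}$, the variables $\omega$, and the algorithm's coins. So (H3) gives $\mathbf E\langle Z^\theta,\tilde\mu\rangle=\sum_t\mathbf E\langle P_tZ^\theta,P_t\tilde\mu\rangle=0$. With (H4),
$$\beta/3\le\mathbf E\langle Z^\theta,\mu^\theta-\tilde\mu\rangle\le R+0.22\beta .$$
Thus $R\ge\beta/10=\Omega(B\,\delta(\epsilon/L))$. ∎

**Padding.** Lemma 1 transfers to a larger problem as follows. Divide its $T\ge L$ rounds into $L$ consecutive *phases* of at least $T/(2L)$ rounds each. Suppose it has an $a_0\times b_0$ submatrix whose $t$-th part is revealed during phase $t$. Setting all other entries to zero preserves the class, and passing to a submatrix does not increase the error. So an algorithm for the larger problem solves the smaller one.

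**Bounded $\kappa$.** The $1\times1$ matrices $A_\nu^\theta=\nu$ and $Z^\theta=\theta$, with $J=\{\pm1\}$, form a $(1,1)$-hard family. This gives error $\Omega(\delta(\epsilon))$ for every schedule, which proves all our lower bounds when $\kappa<9$. We assume $\kappa\ge9$ in the rest of this section.

### 3.2 The Row Schedule

Let $h$ be a power of two with $L^2\le h<2L^2$, and let $J=\{\pm1\}\times[h]$. For $j=(+1,i)$, let $\psi_j$ be the $i$-th standard basis vector of $\mathbb R^h$. For $j=(-1,i)$, let $\psi_j$ be the $i$-th column of a normalized Hadamard matrix. Write $\mathrm{sgn}(j)$ for the first component of $j$, and put $\Pi_j=\psi_j\psi_j^\top$. Both bases are orthonormal, so
$$\sum_{j\in J}\mathrm{sgn}(j)\,\Pi_j=I-I=0.\tag{3}$$
For a word $\nu$ of length $s$, put $\Pi_\nu=\Pi_{\nu_1}\otimes\dots\otimes\Pi_{\nu_s}\otimes I_h^{\otimes(L-s)}$. An *antichain* is a set of words none of which is a prefix of another.

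**Lemma 2.** *For every antichain $\mathcal A$, we have $\|\sum_{\nu\in\mathcal A}\xi_\nu\Pi_\nu\|\le5|\xi|$.*

*Proof.* Consider the matrices $\Pi_j-I/h$. Two of them from different bases are orthogonal, because $\langle\psi_j,\psi_{j'}\rangle^2=1/h$. Within one basis, their Gram matrix is $I-\mathbf 1\mathbf 1^\top/h\preceq I$. Hence
$$\Big\|\sum_j\xi_j\Pi_j\Big\|\le\Big\|\sum_j\xi_j(\Pi_j-I/h)\Big\|_2+\frac1h\Big|\sum_j\xi_j\Big|\le\big(1+\sqrt{2/h}\big)|\xi|.\tag{4}$$

We prove the lemma for $\ell$ tensor factors, with constant $(1+\sqrt{2/h})^\ell$, by induction on $\ell$. In the induction we allow the empty word, and the antichain consisting of that word is trivial. For any other antichain, group the words by first letter. The sum becomes $\sum_j\Pi_j\otimes F_j$, where each $F_j$ is a sum over an antichain with $\ell-1$ factors. Since $\pm\Pi_j\otimes F_j\preceq\|F_j\|\,\Pi_j\otimes I$, its norm is at most $\big\|\sum_j\|F_j\|\Pi_j\big\|$. Now apply (4) and the induction hypothesis.

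Finally, $(1+\sqrt{2/h})^L\le e^{\sqrt2}<5$. ∎

Let $H_L=\sum_{i=1}^L1/i$.

**Lemma 3.** *There is an $(L,\sqrt L\,H_L)$-hard family of $Lh^L\times h^L$ matrices for the row schedule.*

*Proof.* Each matrix consists of $L$ square blocks, one per round. For a word $\nu$ of length $s$, let the $t$-th block of $A_\nu^\theta$ be
$$\frac{\mathrm{sgn}(\nu_t)}{s-t+1}\,\Pi_\nu\quad\text{if }t\le s\text{ and }\nu_{<t}=\theta_{<t},$$
and zero otherwise. Let the $t$-th block of $Z^\theta$ be $\mathrm{sgn}(\theta_t)\Pi_\theta/\sqrt L$.

Property (H1) is immediate. The matrix $Z^\theta$ has rank one and Frobenius norm one. Averaging its $t$-th block over $\theta_t$ gives zero by (3), so (H3) holds.

The $t$-th block of $A^\theta$ is $\mathrm{sgn}(\theta_t)\sum_{s\ge t}\Pi_{\theta_{\le s}}/(s-t+1)$, which has norm at most $H_L$. So $\|A^\theta\|\le\sqrt LH_L$ by (1). Since $\langle\Pi_\theta,\Pi_{\theta_{\le s}}\rangle=1$ and $H_t\ge tH_L/L$,
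$$\langle Z^\theta,A^\theta\rangle=\frac1{\sqrt L}\sum_{t=1}^LH_t\ge\frac{\sqrt L\,H_L}2 .$$
This proves (H4).

For (H2), fix unit vectors $u=(u_1,\dots,u_L)$ and $v$, where $u_t,v\in\mathbb R^{h^L}$. It suffices to show that $\sum_{\nu\not\sqsubseteq\theta}(u^\top A_\nu^\theta v)^2\le16^2$. For $r\le s$, let $\mathcal N_{r,s}$ be the set of words of length $s$ that first differ from $\theta$ at position $r$. Define
$$c_{t,r}^2=\max_{s\ge r}\sum_{\nu\in\mathcal N_{r,s}}(u_t^\top\Pi_\nu v)^2,\qquad c_{t,r}\ge0.$$
For any choice of lengths $s(r)\ge r$, the union $\bigcup_r\mathcal N_{r,s(r)}$ is an antichain. Indeed, words with the same $r$ have equal length, and words with $r<r'$ differ at position $r$. Lemma 2 therefore gives
$$\sum_rc_{t,r}^2\le25|u_t|^2\quad\text{for each }t.\tag{5}$$

For $\nu\in\mathcal N_{r,s}$, only the blocks $t\le r$ of $A_\nu^\theta$ are nonzero. The triangle inequality in $\ell_2(\mathcal N_{r,s})$ gives
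$$\sum_{\nu\not\sqsubseteq\theta}(u^\top A_\nu^\theta v)^2\le\sum_r\sum_{s\ge r}\Big(\sum_{t\le r}\frac{c_{t,r}}{(s-r)+(r-t)+1}\Big)^2\le\pi^2\sum_r\sum_{t\le r}c_{t,r}^2 .$$
The last step is Hilbert's inequality: the matrix $(1/(i+j+1))_{i,j\ge0}$ has norm at most $\pi$ [HLP52, Chapter IX]. By (5), the right side is at most $25\pi^2<16^2$. ∎

*Proof of the lower bound in Theorem 1.* Take $L=\lfloor\sqrt{(\kappa-1)/2}\rfloor\le T$. Using $\log L\le L-1$, we get
$$2Lh^L\le2^{2L^2}\le2^{\kappa-1}\le\min\{D,2^p\}.$$
So there are at least $h^L$ columns, and each phase contains at least $a/(2L)\ge h^L$ rows. Lemmas 1 and 3, with padding, give error $\Omega(\sqrt LH_L\cdot\sqrt{\epsilon/L})=\Omega(\sqrt\epsilon\log2\kappa)$. ∎

### 3.3 General Schedules

The second example reveals diagonal blocks of doubling size. The matrix has side $4^L$, and after round $t\ge1$ the revealed entries are those in the diagonal blocks of side $2^{L+t}$. Each $P_{\le t}$ is a contraction in spectral norm.

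**Lemma 4.** *For $L\ge2$, this partition has an $(L,L)$-hard family in which $A_\nu^\theta$ is supported on $\Omega_t$ whenever $\nu$ has length $t$.*

*Proof.* Take the Jordan–Wigner matrices
$$\Gamma_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(L-j)},\qquad j\in J=[L].$$
They are symmetric, square to $I$, and anticommute. For $y\in\mathbb R^L$, put $\Gamma(y)=\sum_jy_j\Gamma_j$. The vectors $\phi_j=(e_j-\mathbf 1/L)/\sqrt{1-1/L}$ have unit length and sum to zero.

Given $\theta$, define matrices with orthonormal columns by
$$W_0=I_{2^L},\qquad W_t=\frac1{\sqrt2}\begin{pmatrix}W_{t-1}\\W_{t-1}\Gamma(\phi_{\theta_t})\end{pmatrix}.$$
Set
$$Q_t=I_{2^{L-t}}\otimes W_tW_t^\top,\qquad C_t(y)=I_{2^{L-t}}\otimes\begin{pmatrix}0&W_{t-1}\Gamma(y)W_{t-1}^\top\\W_{t-1}\Gamma(y)W_{t-1}^\top&0\end{pmatrix}.$$
The matrix $C_t(y)$ is symmetric, is supported on $\Omega_t$, and depends on $\theta$ only through $\theta_{<t}$. Direct multiplication gives $Q_{t-1}C_t(y)=C_t(y)Q_{t-1}=C_t(y)$, and
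$$C_t(y)C_t(y')+C_t(y')C_t(y)=2\langle y,y'\rangle Q_{t-1},\qquad Q_t=\tfrac12\big(Q_{t-1}+C_t(\phi_{\theta_t})\big).\tag{6}$$
In particular, $\|C_t(y)\|=|y|$. The $Q_t$ are decreasing orthogonal projections, and their trace halves at each step.

Put $A_\nu^\theta=C_t(e_j)$ if $\nu=(\theta_{<t},j)$, and $A_\nu^\theta=0$ for all other words. Then (H1) holds. Define
$$Z^\theta=\frac12\Big(\frac{Q_L}{\mathrm{tr}\,Q_L}-\frac{Q_0}{\mathrm{tr}\,Q_0}\Big)=\frac12\sum_{t=1}^L\frac{C_t(\phi_{\theta_t})}{\mathrm{tr}\,Q_{t-1}},$$
where the equality follows from (6) by telescoping. The first expression gives $\|Z^\theta\|_1\le1$. The second gives the rest of (H3), since $\sum_j\phi_j=0$.

We have $A^\theta=\sum_tC_t(e_{\theta_t})$, so $\|A^\theta\|\le L$. Taking traces in (6) gives
$$\langle Z^\theta,A^\theta\rangle=\tfrac12\sum_t\langle\phi_{\theta_t},e_{\theta_t}\rangle=\tfrac L2\sqrt{1-1/L}\ge L/3 .$$
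This proves (H4).

For (H2), we must bound $\sum_tC_t(\xi_t)$, where $\xi_t\in\mathbb R^L$ vanishes in coordinate $\theta_t$. Write $\xi_t=\alpha_t\phi_{\theta_t}+y_t$ with $y_t\perp\phi_{\theta_t}$. By Cauchy–Schwarz,
$$|\alpha_t|=\frac{|\langle\xi_t,\mathbf 1\rangle|}{\sqrt{L(L-1)}}\le\frac{|\xi_t|}{\sqrt L}.$$
So the terms $\alpha_tC_t(\phi_{\theta_t})$ have total norm at most $|\xi|$.

By (6), $C_t(y_t)Q_t=(Q_{t-1}-Q_t)C_t(y_t)$. Call this matrix $G_t$. Then $G_t+G_t^\top=C_t(y_t)$ and $\|G_t\|\le|\xi_t|$. The $G_t$ have mutually orthogonal ranges, so $\|\sum_tG_t\|\le|\xi|$. Altogether, $\|\sum_tC_t(\xi_t)\|\le3|\xi|$. ∎

*Proof of the lower bounds in Theorems 2 and 3.* Take $L=\lfloor(\kappa-1)/4\rfloor$, so that $2\le L\le T$. The example has $16^L\le\min\{D,2^p\}$ entries. Each phase has room for at least $M/(2L)\ge D$ entries. We can therefore place the $t$-th part of the example in phase $t$ and complete the schedule arbitrarily. Lemmas 1 and 4 give error $\Omega(L\,\delta(\epsilon/L))=\Omega(\kappa\,\delta(\epsilon/\kappa))$. On $\mathcal D_2$ this is $\Omega(\sqrt{\epsilon\kappa})$.

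If $T\le D$, each part fits in a single round, because $M/T\ge D$. The $t$-th part of $X^\theta$ involves only the variables $\omega_\nu$ with $\nu$ of length $t$. So for each $\theta$, the rounds are independent. ∎

## 4 Optimal Error under Bounded Variance

This section proves the upper bounds in Theorems 1 and 2. We first treat a known prior on inputs, and remove the prior in Section 4.4. Assume $p<\infty$ for now.

Let $N=n-\lfloor3\epsilon n\rfloor\ge3n/4$. An *instance* consists of a dataset $x=(x^{(1)},\dots,x^{(n)})$ and a set $S\subseteq[n]$ of size $N$, whose mean $\mu_S$ satisfies
$$\sum_{i\in S}\langle V,x^{(i)}-\mu_S\rangle^2\le n\quad\text{for every test }V.$$
The algorithm sees $x$ online, does not see $S$, and aims to estimate $\mu_S$.

### 4.1 Movement of the Posterior Mean

Fix a finitely supported prior on instances. For $t\le T$, let $\mathcal F_t$ be the $\sigma$-algebra generated by the data of rounds $1,\dots,t$. Let $\mathcal F_{T+1}$ be generated by the whole instance. Put $m_t=\mathbf E[\mu_S\mid\mathcal F_t]$, so that $m_{T+1}=\mu_S$. We interpret $\|\cdot\|_{(T+1)}$ as $\|\cdot\|_p$.

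**Lemma 5.** *For any stopping times $\sigma_0\le\sigma_1\le\cdots$ with values in $[T+1]$,*
$$\sum_j\mathbf E\|m_{\sigma_{j+1}}-m_{\sigma_j}\|_{(\sigma_j)}^2\le192\,\epsilon .$$

*Proof.* Let $w_t(i)=\Pr[i\in S\mid\mathcal F_t]$ and $g(w)=w\ln w+1-w$, with $g(0)=1$. Define the potential
$$\Phi_t=\frac1n\sum_ig(w_t(i)).$$
Since $0\le g(w)\le1-w$ and $\sum_iw_t(i)=N$, we have $0\le\Phi_t\le3\epsilon$. It therefore suffices to show, for stopping times $\sigma\le\tau$, that
$$\mathbf E\|m_\tau-m_\sigma\|_{(\sigma)}^2\le64\,\mathbf E[\Phi_\tau-\Phi_\sigma].$$

Condition on an atom of $\mathcal F_\sigma$. We may assume $\sigma\le T$ there. Fix a $\sigma$-test $V$. The numbers $y_i=\langle V,x^{(i)}\rangle$ are constant on the atom. Every set $S$ occurring there has $\sum_{i\in S}(y_i-\bar y_S)^2\le n$, where $\bar y_S$ is the average over $S$. Two such sets share at least $n/2$ indices, so $(\bar y_S-\bar y_{S'})^2\le8$.

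Let $c$ be one of these averages. Then $\sum_{i\in S}(y_i-c)^2\le9n$ throughout the atom. Taking conditional expectations gives $\sum_i(w_\sigma(i)+w_\tau(i))(y_i-c)^2\le18n$. By Cauchy–Schwarz,
$$\langle V,m_\tau-m_\sigma\rangle^2=\frac1{N^2}\Big(\sum_i(w_\tau(i)-w_\sigma(i))(y_i-c)\Big)^2\le\frac{32}n\sum_i\frac{(w_\tau(i)-w_\sigma(i))^2}{w_\tau(i)+w_\sigma(i)} .$$
Indices with $w_\sigma(i)=0$ have $w_\tau(i)=0$ and are omitted. The right side does not depend on $V$, so it bounds $\|m_\tau-m_\sigma\|_{(\sigma)}^2$.

Finally, $g''(w)=1/w$, so for $w>0$,
$$g(w')-g(w)-g'(w)(w'-w)\ge\frac{(w'-w)^2}{2(w+w')}.$$
Apply this with $w=w_\sigma(i)$ and $w'=w_\tau(i)$. The linear term has conditional mean zero, and the claim follows. ∎

Write $d_t=m_{t+1}-m_t$. As a special case of Lemma 5,
$$\sum_{t=1}^T\mathbf E\|d_t\|_{(t)}^2=O(\epsilon).\tag{7}$$

### 4.2 General Schedules

**Lemma 6.** *For every schedule and every prior as above, some online estimate satisfies $\mathbf E\|\mu-\mu_S\|_p=O(\sqrt{\epsilon\min\{T,p\}})$.*

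*Proof.* Choose an $\mathcal F_{t+1}$-measurable matrix $c_t'$ with $P_{\le t}c_t'=P_{\le t}d_t$ and $\|c_t'\|_p=\|d_t\|_{(t)}$. Put $c_t=c_t'-\mathbf E[c_t'\mid\mathcal F_t]$. These are martingale differences with $\mathbf E\|c_t\|_p^2\le4\,\mathbf E\|d_t\|_{(t)}^2$. Since $\mathbf E[d_t\mid\mathcal F_t]=0$, they still satisfy $P_{\le t}c_t=P_{\le t}d_t$.

Define $\mu=m_{T+1}-\sum_{t\le T}c_t$. For $t\ge r$ we have $P_rc_t=P_rd_t$, so
$$P_r\mu=P_r\Big(m_r-\sum_{t<r}c_t\Big).\tag{8}$$
This is $\mathcal F_r$-measurable, so $\mu$ is an online estimate. By Cauchy–Schwarz and (2),
$$\mathbf E\|\mu-\mu_S\|_p^2\le\min\{T,4p\}\sum_t\mathbf E\|c_t\|_p^2.$$
Now apply (7). ∎

### 4.3 The Row Schedule

**Lemma 7.** *For the row schedule, the online estimate $\mu=\sum_tP_tm_t$ satisfies $\mathbf E\|\mu-\mu_S\|_p=O(\sqrt\epsilon\,\log(2\min\{T,p\}))$.*

*Proof.* The error is $\mu_S-\mu=\sum_sP_{\le s}d_s$. For $p<4$, the claim follows from (2) and (7). Assume $p\ge4$, and put $\eta=\sqrt\epsilon/p$.

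**Epochs.** Let $\tau_0=1$. Given $\tau_j$, define for $\tau_j\le t\le T+1$
$$U_{j,t}=\sum_{\tau_j\le r<t}P_r(m_t-m_r)=\sum_{\tau_j\le s<t}P_{[\tau_j,s+1)}d_s .$$
Let $\tau_{j+1}$ be the first $t$ with $\|U_{j,t}\|_p>\eta$, or $T+1$ if there is none. These are stopping times. Epoch $j$ consists of the rounds in $[\tau_j,\tau_{j+1})$. Let $K\le T$ be the number of nonempty epochs, and put
$$U_j=U_{j,\tau_{j+1}}=\sum_sY_{j,s},\qquad Y_{j,s}=\mathbf 1\{\tau_j\le s<\tau_{j+1}\}\,P_{[\tau_j,s+1)}d_s .$$
For each $j$, the $Y_{j,s}$ are martingale differences. Each round belongs to one epoch, so (7) and (2) give
$$\sum_{j,s}\mathbf E\|Y_{j,s}\|_p^2=O(\epsilon),\qquad\sum_j\mathbf E\|U_j\|_p^2=O(p\epsilon).\tag{9}$$
Every nonempty epoch except possibly the last has $\|U_j\|_p>\eta$. Hence $\mathbf EK=O(\min\{T,p^3\})$.

We split the error as
$$\mu_S-\mu=\sum_jU_j+\sum_jP_{[\tau_j,\tau_{j+1})}(m_{T+1}-m_{\tau_{j+1}}).\tag{10}$$

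**Error within epochs.** Write $U_j=U_j'+U_j''$, where $U_j''=Y_{j,\tau_{j+1}-1}$ is the last increment. Both parts are zero for an empty epoch. By the stopping rule, $\|U_j'\|_p\le\eta$. Different epochs occupy disjoint rows, so (1) and (9) give $\mathbf E\|\sum_jU_j''\|_p^2=O(\epsilon)$.

Put $G_j=U_j'^\top U_j'$ and $\bar G_j=\mathbf E[G_j\mid\mathcal F_{\tau_j}]$. Then $\|\sum_jU_j'\|_p^2=\|\sum_jG_j\|_{p/2}$. We have
$$G_j\preceq2U_j^\top U_j+2\sum_sY_{j,s}^\top Y_{j,s}.$$
Given $\mathcal F_{\tau_j}$, the cross terms $Y_{j,s}^\top Y_{j,s'}$ with $s\ne s'$ have mean zero. Therefore
$$0\preceq\bar G_j\preceq4\,\mathbf E\Big[\sum_sY_{j,s}^\top Y_{j,s}\,\Big|\,\mathcal F_{\tau_j}\Big],$$
and (9) gives $\sum_j\mathbf E\|\bar G_j\|_{p/2}=O(\epsilon)$.

The matrices $G_j-\bar G_j$ are martingale differences, since $G_j$ is $\mathcal F_{\tau_{j+1}}$-measurable. Applying (2) with exponent $p/2$, and then (9),
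$$\mathbf E\Big\|\sum_j(G_j-\bar G_j)\Big\|_{p/2}^2\le8p\sum_j\mathbf E\|U_j'\|_p^4\le8p\eta^2\sum_j\mathbf E\|U_j'\|_p^2=O(p^2\eta^2\epsilon)=O(\epsilon^2).$$
Thus $\mathbf E\|\sum_jU_j'\|_p^2=O(\epsilon)$, and the first sum in (10) has expected norm $O(\sqrt\epsilon)$.

**Error across epochs.** Telescope $m_{T+1}-m_{\tau_{j+1}}$ along the times $\tau_{j_0},\tau_{j_1},\dots$, where $j_\ell=2^\ell(\lfloor j/2^\ell\rfloor+1)$. The step from $j_\ell$ to $j_{\ell+1}$ is nontrivial only if $\lfloor j/2^\ell\rfloor$ is even. So the second sum in (10) equals $\sum_{\ell\ge0}\Lambda_\ell$, where, writing $\sigma_i=\tau_{i2^\ell}$,
$$\Lambda_\ell=\sum_{i\ge0}P_{[\sigma_{2i},\sigma_{2i+1})}\big(m_{\sigma_{2i+2}}-m_{\sigma_{2i+1}}\big).$$
By (1) and Lemma 5, $\mathbf E\|\Lambda_\ell\|_p^2=O(\epsilon)$. Also $\Lambda_\ell=0$ unless $K>2^\ell$. The Cauchy–Schwarz and Markov inequalities give
$$\sum_\ell\mathbf E\|\Lambda_\ell\|_p\le O(\sqrt\epsilon)\sum_\ell\sqrt{\min\{1,\,2^{-\ell}\,\mathbf EK\}}=O\big(\sqrt\epsilon\,\log(2\,\mathbf EK)\big).$$
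The bound on $\mathbf EK$ completes the proof. ∎

### 4.4 Proof of the Upper Bounds in Theorems 1 and 2

**Removing the prior.** Let $R$ be the bound from Lemma 6 or Lemma 7, and fix a finite set of instances. The online estimates on this set form a finite-dimensional vector space. The expected error is convex and continuous in the estimate. It is linear in the prior, which ranges over a compact simplex. By the minimax theorem [Sio58], a single online estimate has error at most $2R$ on every instance in the set.

Enumerate the instances with rational entries, and for each $j$ take such an estimate for the first $j$ of them. On any fixed instance, the outputs are eventually bounded. So a diagonal subsequence converges on every instance. Its limit is online and has error at most $2R$ on all rational instances. We extend it by outputting zero on histories that occur in no instance.

**From samples to instances.** Let $X\in\mathcal D_2$ have covariance $\Sigma$ as a vector in $\mathbb R^M$. Write $X=\mu^*+\Sigma^{1/2}Y$, where $Y$ is centered with covariance at most $I$. Every test satisfies $|\Sigma^{1/2}V|\le1$.

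Let $\bar Y=Y\,\mathbf 1\{|Y|^2\le M/\epsilon\}$. Truncation has probability at most $\epsilon$, so $|\mathbf E\bar Y|\le\sqrt\epsilon$ by Cauchy–Schwarz. For $n\ge C_0M\log(2M)/\epsilon$, with probability at least $9/10$, at most $2\epsilon n$ clean samples are truncated and
$$\Big|\frac1n\sum_i\bar Y_i\Big|\le2\sqrt\epsilon,\qquad\frac1n\sum_i\bar Y_i\bar Y_i^\top\preceq2I .$$
The first two claims follow from Chebyshev's inequality. The third follows from the matrix Chernoff bound [Tro12]: if independent positive semidefinite $M\times M$ matrices have norms at most $r$ and their means sum to at most $nI$, then their sum has norm above $2n$ with probability at most $M(e/4)^{n/r}$.

Choose a set $S$ of $N$ samples that are neither truncated nor corrupted. Then $\sum_{i\in S}\langle V,x^{(i)}-\mu_S\rangle^2\le2n$ for every test. Applying Cauchy–Schwarz to the omitted $\bar Y_i$ gives
$$\|\mu_S-\mu^*\|_p\le\tfrac43\big(2\sqrt\epsilon+\sqrt{6\epsilon}\big).$$
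As entries arrive, round them to a rational grid so fine that each sample moves by at most $\sqrt\epsilon$ in Frobenius norm. The rounded data, divided by $2$, form a rational instance with $S$. Running the estimate above and doubling its output gives error $O(R+\sqrt\epsilon)$.

**Large $p$.** This proves both upper bounds for $p\le p_0:=\max\{2,\log2D\}$. For $p>p_0$, including $p=\infty$, we have $\|A\|_p\le\|A\|_{p_0}\le2\|A\|_p$. So we may apply the result for $p_0$ to $X/2$. ∎

## References

[BCL94] K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115, 1994.

[BDKP15] S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

[DHL+04] D. DiVincenzo, M. Horodecki, D. Leung, J. Smolin, and B. Terhal. Locking classical correlation in quantum states. *Phys. Rev. Lett.* 92, 2004. arXiv:quant-ph/0303088.

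[DK23] I. Diakonikolas and D. Kane. *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.

[DL21] J. Depersin and G. Lecué. Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms. arXiv:2102.00995, 2021.

[HLP52] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*, second edition. Cambridge University Press, 1952.

[Jam74] R. C. James. A separable somewhat reflexive Banach space with nonseparable dual. *Bull. Amer. Math. Soc.* 80, 1974.

[JX03] M. Junge and Q. Xu. Noncommutative Burkholder/Rosenthal inequalities. *Ann. Probab.* 31, 2003.

[KDXL24] D. M. Kane, I. Diakonikolas, H. Xiao, and S. Liu. Online robust mean estimation. *SODA*, 2024. arXiv:2310.15932.

[KHJ21] S. P. Karimireddy, L. He, and M. Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.

[KP70] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.

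[LM19] G. Lugosi and S. Mendelson. Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields* 175, 2019.

[RV16] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.* 17, 2016.

[SCV18] J. Steinhardt, M. Charikar, and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

[Sio58] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Wie83] S. Wiesner. Conjugate coding. *SIGACT News* 15, 1983.

[YS22] T. Yao and S. Sundaram. Robust online and distributed mean estimation under adversarial data corruption. arXiv:2209.09624, 2022.

## Appendix A: Upper Bound for Light Tails

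We prove the upper bound in Theorem 3 by combining a standard tail filter with identity (8).

Let $F(q)=\min\{1,q^{-k}\}$ for $\mathcal D_k$, and $F(q)=\min\{1,2e^{-q^2/2}\}$ for $\mathcal D_{\rm sg}$. Put
$$\Delta(\alpha)=\int_0^\infty\min\{\alpha,F(q)\}\,dq .$$
This function is increasing and concave on $[0,1]$, with $\Delta(0)=0$ and $\alpha\le\Delta(\alpha)=O(1)$. For $\alpha\le1/2$, it is $\Theta(\delta(\alpha))$.

For a test $V$, call $|\langle V,x^{(i)}-\mu^*\rangle|$ the *deviation* of sample $i$. A set of samples is *$t$-tame* if, for every $t$-test and every $q\ge0$, at most $4nF(q)$ of its members have deviation above $q+8$. Integrating the tail shows that every subset $Q$ of a $t$-tame set satisfies
$$\Big\|\frac1n\sum_{i\in Q}(x^{(i)}-\mu^*)\Big\|_{(t)}\le12\,\Delta(|Q|/n).\tag{11}$$

**The good samples.** Each entry of $X$ has variance $O(1)$. So some radius $\rho=\rho(M,\epsilon)$ satisfies $\Pr[\|X-\mu^*\|_p>\rho]\le\epsilon/2$ throughout the class. Let $S_0$ consist of the samples that lie within distance $\rho$ of $\mu^*$ before corruption. For large $n$, the following hold together with probability at least $9/10$.

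1. $|S_0|\ge(1-\epsilon)n$.
2. For every test and every $q$, at most $2nF(q)$ members of $S_0$ have deviation above $q$.
3. $\|\frac1n\sum_{i\in S_0}(x^{(i)}-\mu^*)\|_p\le2\Delta(\epsilon)$.

The second statement is trivial for $q\ge\rho$. For $q<\rho$, it follows from uniform convergence over halfspaces to accuracy $F(\rho)/2$. The first and third follow from Chebyshev's inequality, since the expectation of the average in the third has norm at most $\Delta(\epsilon)$.

Let $S$ consist of the uncorrupted members of $S_0$. Then $S$ is $T$-tame and $|S|\ge(1-2\epsilon)n$. Applying (11) to $S_0\setminus S$ gives $\|\frac1n\sum_{i\in S}(x^{(i)}-\mu^*)\|_p=O(\Delta(\epsilon))$.

**The filter.** Let $\mathrm{med}(V)$ be a median of the $n$ observed values $\langle V,x^{(i)}\rangle$. Since $F(4)\le1/16$, it lies within $4$ of $\langle V,\mu^*\rangle$. Start with all samples active. In round $t$, look for a $t$-test $V$ and a $q\ge0$ for which more than $4nF(q)$ active samples satisfy
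$$|\langle V,x^{(i)}\rangle-\mathrm{med}(V)|>q+4.$$
Deactivate those samples, and repeat until there is no such pair.

By statement 2, fewer than half of the samples removed in each step belong to $S$. So at most $4\epsilon n$ samples are ever removed. The active set $R_t$ at the end of round $t$ is $t$-tame.

**The estimate.** Let $m_t$ be the mean of the full matrices indexed by $R_t$, and put $\alpha_t=|R_t\setminus R_{t+1}|/n$. Then
$$m_{t+1}-m_t=-\frac1{|R_{t+1}|}\sum_{i\in R_t\setminus R_{t+1}}(x^{(i)}-m_t).$$
By (11), $\|m_t-\mu^*\|_{(t)}=O(1)$, and hence $\|m_{t+1}-m_t\|_{(t)}=O(\Delta(\alpha_t))$. Applying (11) to $S\setminus R_T$ and $R_T\setminus S$ gives $\|m_T-\mu^*\|_p=O(\Delta(\epsilon))$.

In round $t+1$, compute a matrix $c_t$ of least norm with $P_{\le t}c_t=P_{\le t}(m_{t+1}-m_t)$. In round $r$, output $P_r(m_r-\sum_{t<r}c_t)$. As in (8), the complete output is $\mu=m_T-\sum_{t<T}c_t$. Since $\sum_t\alpha_t\le4\epsilon$ and $\Delta$ is concave,
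$$\|\mu-\mu^*\|_p=O\Big(\Delta(\epsilon)+\sum_{t<T}\Delta(\alpha_t)\Big)=O\big(T\Delta(\epsilon/T)\big)=O\big(T\delta(\epsilon/T)\big).$$
This completes the proof of Theorem 3. ∎
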